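# Two Votes on Every Slate: A Collapse Dichotomy and Sharp Rates for Coupled RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

In Reinforcement Learning from Human Feedback (RLHF), the pretrained distribution both selects the pairs that raters compare and anchors the Kullback-Leibler (KL) penalty. Redondo (2026) found three-answer electorates in which either role alone leaves the winner with probability near 1, while the two together leave it with probability near 0. We determine when this happens and how far a winner can fall. On any finite slate with a unique Borda winner and no unanimous pair, collapse is possible *if and only if* the win rates are not exactly Bradley-Terry. The largest KL coefficient allowing collapse to level $\eta$ is $(\Lambda+o(1))/\ln(1/\eta)$, with $\Lambda$ explicit. We then fix the coefficient $\beta$ and take an answer of pretrained mass $p$ that beats every rival at rate at least $\alpha>1/2$. Its worst-case probability after one round is $\Theta(p^{1+(n-2)/\beta})$ on $n$ answers, and

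$$\exp\Big(-\frac{\pi}{\beta}\sqrt{\frac{1-\alpha}{3\alpha p}}+O\big(\ln(1/p)\big)\Big)$$

on slates of unrestricted size. Two types of transitive raters attain both rates.

## 1 Introduction: Two Questions About Double Voting

Redondo (2026) observes that a pretrained distribution $m$ votes twice: once as the *menu* from which comparisons are drawn, and once as the *anchor* of the KL leash. Theorem 3(b) of that paper shows that the two votes together can erase a supermajority winner that survives each separately. It treats one family of three-answer electorates, relies on a decoy that nearly overturns the fitted ranking, and sends $\beta$ to zero. This leaves two questions. Which electorates can collapse? And how much can be lost when $\beta$ stays fixed?

A small example shows that the fitted ranking need not be in danger at all. Let $a$ beat $b_1$ at rate 85% and $b_2$ at rate 75%, and let $b_1$ beat $b_2$ at rate 55%. Answer $a$ does best against every opponent, so every menu ranks it first. A uniform menu fits the odds $(4,1,1)$. A menu concentrated on $b_2$ fits only $3{:}1$ for $a$ over $b_2$. An anchor handicap between 3 and 4 therefore defeats $a$ only when both votes are cast (Table 1).

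| Wiring | Menu | Anchor | Limit of $(\text{odds } a{:}b_2)^{\beta}$ | Limit of $a$'s mass |
|---|---|---|---|---|
| Neither vote | Unif. | Unif. | $4$ | $1$ |
| Menu only | $m$ | Unif. | $3$ | $1$ |
| Anchor only | Unif. | $m$ | $8/7$ | $1$ |
| **Coupled** | $m$ | $m$ | $\mathbf{6/7}$ | $\mathbf{0}$ |

Table 1: Collapse of an answer that every menu ranks first, with $m\propto((2/7)^{1/\beta},e^{-1/\beta^2},1)$ and $\beta\to0$.

**Prior work and contributions.** Bradley-Terry (BT) scores order answers by menu-weighted Borda count (Siththaranjan, Laidlaw, and Hadfield-Menell 2024). They are independent of the menu exactly when the win rates are BT (Chen et al. 2026, Prop. 28; compare Hamilton, Roughan, and Kalenkova 2024). They can misrank a Condorcet winner even under transitive preferences (Bertrand, Czarnecki, and Gidel 2023; Sieber et al. 2026). Gölz, Haghtalab, and Yang (2025) bound the welfare lost by RLHF, and Holliday, Lesnikowski, and Maura-Rivero (2026) study the anchored rule axiomatically. Conner and Grant (2000) analyze ratings of a reducible tournament of fixed size under a vanishing perturbation, the regime behind our fixed-$n$ power law. The closest result is Redondo's, whose model, controls, and vocabulary we adopt.

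We prove three things: (1) a necessary and sufficient condition for double-voting collapse on slates of any size; (2) the sharp leash at which it occurs (both in Theorem 1); and (3) matching upper and lower bounds on a supermajority winner's probability at every fixed leash (Theorem 2).

## 2 The Pipeline: One Menu, One Anchor

Fix a finite slate $A$ with $|A|\ge3$ and win rates satisfying $P(y,z)+P(z,y)=1$. We always assume that the digraph $\{(y,z):P(y,z)>0\}$ is strongly connected. Let $\sigma(t)=1/(1+e^{-t})$ and $\operatorname{logit}=\sigma^{-1}$. We call $P$ *BT* if $P(y,z)=\sigma(u(y)-u(z))$ for some $u$.

Suppose both members of each pair are drawn independently from a full-support menu $\nu$. The BT log-likelihood is strictly concave modulo constants and has a maximizer $u_\nu$ (Zermelo 1929; Ford 1957). This maximizer is the unique solution, up to a constant, of the score equations

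$$\sum_z\nu(z)\,\sigma\big(u_\nu(y)-u_\nu(z)\big)=B_\nu(y):=\sum_z\nu(z)P(y,z)\qquad(y\in A).\tag{1}$$

The left side is one increasing function evaluated at $u_\nu(y)$. Hence $u_\nu$ and the Borda score $B_\nu$ order the answers identically.

Write $v$ for the fit under the uniform menu. For a full-support $m$ and $\beta>0$, the menu-only, anchor-only, and coupled policies are

$$\pi^{\rm menu}(y)\propto e^{u_m(y)/\beta},\qquad \pi^{\rm anc}(y)\propto m(y)e^{v(y)/\beta},\qquad \pi^{\rm cpl}(y)\propto m(y)e^{u_m(y)/\beta}.$$

A bare $\pi$ denotes the circle constant. Tabular Direct Preference Optimization has the same optimum (Rafailov et al. 2023), so our results cover it too.

Extreme cases involve menus that nearly omit some answers. The following lemma lets us pass to the limit.

**Lemma 1 (Boundary Menus).** *If every entry of $P$ lies in $(0,1)$, then (1) has a unique solution up to a constant for every $\nu\in\Delta(A)$. Its score differences are continuous on $\Delta(A)$ (Appendix A).*

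## 3 Which Electorates Collapse: All but Bradley-Terry

Table 1 uses two facts. Some menu that nearly omits $a$ still ranks $a$ first, and that menu narrows one of $a$'s leads. We show that any departure from BT supplies such a menu.

Let $a$ be the unique maximizer of $v$, and let $R=A\setminus\{a\}$ be its rivals. For $0<\eta<1/2$, call $(m,\beta)$ an *$\eta$-collapse* if

$$\pi^{\rm menu}(a)>1-\eta,\qquad \pi^{\rm anc}(a)>1-\eta,\qquad \pi^{\rm cpl}(a)<\eta.$$

Two rivals are *twins* if they have the same win rate against each member of $R$. Define the leads $G_y=v(a)-v(y)$ and $g_y(\nu)=u_\nu(a)-u_\nu(y)$. For $S\subseteq R$, let $G_S$ and $g_S(\nu)$ be their minima over $y\in S$. Set

$$\Lambda(P):=\max_{\emptyset\ne S\subseteq R}\ \max_{\nu\in\Delta(S)}\ \min\Big\{g_R(\nu),\ \frac{G_S-g_S(\nu)}2\Big\}.\tag{2}$$

**Theorem 1 (Collapse Dichotomy and Sharp Leash).** *Let every entry of $P$ lie in $(0,1)$, and let $a$ be the unique Borda winner under the uniform menu.*

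***(a) Dichotomy:*** *If $P$ is BT, no $\eta$-collapse exists. Otherwise, for every $\eta\in(0,1/2)$ there is an $\eta$-collapse in which one rival and its twins receive coupled mass above $1-\eta$.*

***(b) Sharp leash:*** *Suppose $P$ is not BT, and let $\beta^\star(\eta)$ be the supremum of $\beta$ over all $\eta$-collapses. Then*

$$\lim_{\eta\to0}\beta^\star(\eta)\ln(1/\eta)=\Lambda(P)>0.$$

***(c) Rarity:*** *Every $\eta$-collapse has $\frac{m(a)}{1-m(a)}<\big(\frac{\eta}{1-\eta}\big)^2$ and $\pi^{\rm cpl}(a)>m(a)$ (Appendix A).*

Redondo's family has $P(a,b_1)=P(a,b_2)=\alpha$ and $P(b_1,b_2)=\gamma$, with $1/2<\alpha<\gamma<1$ and $a$ the unique Borda winner. It is not BT and has no twins, so that paper's Theorem 3(b) is a special case, with $b_1$ the receiving rival. On this family $\Lambda=G_{b_1}/3$, which equals $(\ln2)/3$ for the 45-rater example given there (Appendix A).

Parts (b) and (c) also limit this kind of collapse. For a fixed electorate it needs $\beta\to0$, and it only fails to promote an answer that was already rare. We next ask how far RLHF can push a winner *below* its pretrained mass.

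## 4 How Deep: Decoy Ladders at a Fixed Leash

### 4.1 Ladders and the Sharp Rate

A *ladder* has rungs $b_1\succ\dots\succ b_k$, on whose order all raters agree. A fraction $\alpha$ of the raters put $a$ first, and the others put it last. Thus $a$ beats each rung at rate $\alpha$.

No lower rung ever upsets a higher one, so only the comparisons with $a$ hold the fitted scores together. If $a$ has mass $p$, each gap of a short ladder opens to about $\ln(1/p)$. A heavy bottom rung stays near $a$, and the top rung rises far above both. Adding rungs gives more gaps but narrows each. The gain saturates at about $p^{-1/2}$ rungs.

No electorate does substantially more damage. Fix $\alpha\in(1/2,1)$ and $\beta>0$. Let $\Pi_n(p)$ be the infimum of $\pi^{\rm cpl}(a)$ over all slates of at most $n$ answers, all $P$ with $P(a,y)\ge\alpha$ for every $y\ne a$, and all full-support $m$ with $m(a)=p$. The value $n=\infty$ allows every finite slate. Write

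$$\Pi_n(p)=p\,e^{-\Gamma_n(p)/\beta}.$$

**Theorem 2 (Sharp Depth of Collapse).** *The following hold for all sufficiently small $p$. The threshold on $p$ and all implied constants depend only on $\alpha$ and $\beta$.*

***(a) Short slates:*** *For $3\le n\le p^{-1/2}$,*

$$\Gamma_n(p)=(n-2)\Big[\ln\frac1{n^2p}+O(1)\Big].\tag{3}$$

***(b) Long slates:*** *For $p^{-1/2}\le n\le\infty$,*

$$\Gamma_n(p)=\pi\sqrt{\frac{1-\alpha}{3\alpha p}}+O\Big(\ln\frac1p+\frac1{n^2p^{3/2}}\Big).\tag{4}$$

***(c) Witnesses:*** *Ladders attain (3) and (4). For $n=\infty$ and any $\eta>0$, (4) remains true if we admit only instances in which $a$ is the unique Borda winner under the uniform menu and $\pi^{\rm anc}(a)>1-\eta$ (Appendix B).*

For fixed $n$, (3) says $\Pi_n(p)=\Theta(p^{1+(n-2)/\beta})$. Both votes appear in the exponent: the anchor contributes $1$ and the menu contributes $(n-2)/\beta$. The leading term of (4) is asymptotically exact whenever $n^2p\to\infty$. Table 2 evaluates these rates at the majority and leash of Redondo's example.

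| Slate size | 3 | 4 | 10 | Unrestricted |
|---|---|---|---|---|
| Worst-case mass of $a$ | $\Theta(p^3)$ | $\Theta(p^5)$ | $\Theta(p^{17})$ | $e^{-(c+o(1))/\sqrt p}$ |

Table 2: Rates for $\alpha=7/9$ and $\beta=1/2$, where $c=2\pi\sqrt{2/21}\approx1.94$.

Part (c) retains as many single-vote controls as possible. Indeed, if $\pi^{\rm menu}(a)>1/2$, then $a$ has the top fitted score and $\pi^{\rm cpl}(a)>p$.

### 4.2 Upsets Control the Range

The constant in (4) comes from a comparison principle. For weights $w_1,\dots,w_k>0$ and scores $x_1\ge\dots\ge x_k$, define the predicted *upset flow* across cut $j$ by

$$C_j(x):=\sum_{i\le j<l}w_iw_l\,\sigma(x_l-x_i).$$

**Lemma 2 (More Upsets, Smaller Range).** *Let $x,x'\in\mathbb R^k$ be nonincreasing and carry the same weights. If $C_j(x)\ge C_j(x')$ for all $1\le j<k$, then $x_1-x_k\le x'_1-x'_k$ (Appendix B).*

With equal weights, this says that the range of a BT fit is Schur-convex in the Borda scores. Majorization is a classical tool for paired comparisons (Joe 1988; Aldous and Kolesnik 2018). Our proof uses the standard fact that a kernel with monotone likelihood ratios preserves monotone functions (Karlin 1968).

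## 5 Scope, Open Questions, and Implications

Our results concern one prompt, tabular scores, exact win rates, and independently drawn pairs. Theorem 1 excludes unanimous pairs. Theorem 2 is a worst-case statement and does not say how often real preference data resemble a ladder. When $n^2p$ tends to a positive constant, it gives $\Gamma_n(p)=\Theta(p^{-1/2})$ but leaves the leading constant open.

Two consequences follow for pipeline design. First, checking that a reward model ranks the right answer first does not rule out collapse, even if the check is repeated for every menu. Second, the losses in Theorem 2 come from the unbounded BT scale. Identity Preference Optimization (Azar et al. 2024) tilts $m$ by $e^{B_m/\beta}$, which uses the same ranking, and it always leaves $a$ at least $pe^{-1/\beta}$.

## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** Solve (1) on the support of $\nu$. Each remaining score is then determined by its own equation, because $B_\nu(y)\in(0,1)$.

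Let $h$ be a gap between consecutive scores, and let $S$ be the set of answers above it. If $0<\nu(S)<1$, sum (1) over $y\in S$ with weights $\nu(y)$. The pairs inside $S$ cancel, which leaves $\sigma(h)\le\max P<1$. If one side of the gap has zero mass, the equation of any answer on that side gives the same bound.

So the zero-sum solutions are bounded uniformly in $\nu$. If $\nu_k\to\nu$, every limit point of $u_{\nu_k}$ solves (1) for $\nu$. Uniqueness gives continuity. □

**Proof of Theorem 1.** If $P$ is BT, then $u_m=v$ up to a constant. Hence $\pi^{\rm cpl}=\pi^{\rm anc}$ and no collapse exists. Assume from now on that $P$ is not BT.

*Step 1: some $\nu\in\Delta(R)$ has $g_R(\nu)>0$.* Otherwise $\max_{\nu\in\Delta(R)}\min_{y\in R}[B_\nu(a)-B_\nu(y)]\le0$. The minimax theorem then gives $q\in\Delta(R)$ with

$$\sum_y q(y)P(y,z)\ge P(a,z)\qquad\text{for all }z\in R.\tag{5}$$

Averaging over $z\sim q$ gives $1/2\ge\sum_zq(z)P(a,z)$. This says that (5) also holds at $z=a$. Averaging (5) uniformly over $z\in A$ now shows that some rival has uniform Borda score at least that of $a$, a contradiction.

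*Step 2: $\Lambda(P)>0$.* We find $S$ and $\nu\in\Delta(S)$ such that

$$g_R(\nu)>0,\qquad g_S(\nu)<G_S,\tag{6}$$

and such that the minimizers of $g_y(\nu)$ over $S$ are twins of one another.

Suppose first that $g_R\le0$ somewhere on $\Delta(R)$. By Step 1 and continuity, the relatively open set $\{\nu\in\Delta(R):0<g_R(\nu)<G_R\}$ is nonempty. For non-twins $y,y'$, the linear form $B_\nu(y)-B_\nu(y')$ does not vanish identically on $\Delta(R)$. So we can choose $\nu$ in that open set at which no non-twins tie. Take $S=R$.

Suppose instead that $g_R>0$ on all of $\Delta(R)$. The residual matrix $E(y,z)=P(y,z)-\sigma(v(y)-v(z))$ is nonzero and skew-symmetric, and its rows sum to zero by (1). At a point mass $\delta_z$, (1) gives

$$g_y(\delta_z)=\operatorname{logit}P(a,z)-\operatorname{logit}P(y,z).$$

- If row $a$ of $E$ is nonzero, pick $z$ with $E(a,z)<0$. Then $g_z(\delta_z)<G_z$. Take $S=\{z\}$ and $\nu=\delta_z$.
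- If row $a$ is zero, let $y$ maximize $v$ among the nonzero rows, and pick $z$ with $E(y,z)>0$. Row $z$ is nonzero, so $y,z\in R$ and $v(y)\ge v(z)$. Take $S=\{y,z\}$ and $\nu=\delta_z$. Then $g_y(\delta_z)<G_z-(v(y)-v(z))=G_y=G_S$. Also $P(y,z)>1/2$, so $y$ is the only minimizer in $S$.

*Step 3: construction.* Given any $(S,\nu)$ satisfying (6), put $c=(G_S+g_S(\nu))/2>0$ and $d=(G_S-g_S(\nu))/2>0$. Define

$$m_\beta\propto\nu+\beta\mathbf 1_S+e^{-c/\beta}\mathbf 1_{\{a\}}+e^{-1/\beta^2}\mathbf 1_{R\setminus S}.$$

As $\beta\to0$ we have $m_\beta\to\nu$. Moreover $-\beta\ln m_\beta(y)$ tends to $0$ on $S$, to $c$ at $a$, and to $\infty$ elsewhere. By Lemma 1,

$$\beta\operatorname{logit}\pi^{\rm menu}(a)\to g_R(\nu),\qquad \beta\operatorname{logit}\pi^{\rm anc}(a)\to d,\qquad \beta\operatorname{logit}\pi^{\rm cpl}(a)\to-d,$$

and $\pi^{\rm cpl}$ concentrates on the minimizers of $g_y(\nu)$ over $S$. With Step 2, this proves (a).

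Now take a maximizer in (2) and any $L\in(0,\Lambda(P))$. The three limits show that $\beta=L/\ln(1/\eta)$ gives an $\eta$-collapse for all small $\eta$. This is the lower bound in (b).

*Step 4: upper bound in (b).* Take $\eta_k$-collapses $(m_k,\beta_k)$ with $\eta_k\to0$ and

$$L_k:=\beta_k\ln\frac{1-\eta_k}{\eta_k}\to L\in(0,\infty].$$

It suffices to show $L\le\Lambda(P)$. Put $c_k(y)=-\beta_k\ln m_k(y)\ge0$. The two controls give, for all $y\in R$,

$$g_y(m_k)>L_k,\qquad G_y+c_k(y)-c_k(a)>L_k.\tag{7}$$

The leads are bounded, so $L<\infty$ and $\beta_k\to0$. The coupled condition gives a rival $b$, constant along a subsequence, with

$$c_k(a)-c_k(b)-g_b(m_k)>L_k-\beta_k\ln|A|.\tag{8}$$

Thus $c_k(a)\ge2L-o(1)$, which forces $m_k(a)\to0$. Pass to a subsequence with $m_k\to\nu\in\Delta(R)$, and set $S=\operatorname{supp}\nu\cup\{b\}$.

Adding (8) to the second inequality in (7) gives

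$$G_y-g_b(m_k)>2L_k+c_k(b)-c_k(y)-o(1).$$

For $y\in S$, either $y=b$ or $c_k(y)\to0$. Hence $G_S-g_S(\nu)\ge G_S-g_b(\nu)\ge2L$. The first inequality in (7) gives $g_R(\nu)\ge L$. So $\Lambda(P)\ge L$.

*Step 5: part (c).* Let $\theta=\eta/(1-\eta)<1$. The menu-only condition gives $e^{-g_y(m)/\beta}<\theta$ for every rival. So the coupled odds of $a$ exceed $\theta^{-1}m(a)/(1-m(a))$. They are also below $\theta$, and both claims follow. □

**The value of $\Lambda$ on Redondo's family.** On $\Delta(R)$ we have $g_{b_2}=g_{b_1}+\operatorname{logit}\gamma$. As $\nu$ moves from $\delta_{b_1}$ to $\delta_{b_2}$, the lead $g_{b_1}$ moves from $\operatorname{logit}\alpha$ to a negative value. So the first case of Step 2 applies and selects $b_1$.

Also $G_{b_1}<G_{b_2}$ and $\sigma(G_{b_1})+\sigma(G_{b_2})=2\alpha$, whence $G_{b_1}<\operatorname{logit}\alpha$. In (2), the choice $S=\{b_2\}$ has negative value. Any $S\ni b_1$ gives $\min\{g_{b_1},(G_{b_1}-g_{b_1})/2\}$. Its maximum $G_{b_1}/3$ is attained with $S=R$.

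## B Proofs for Section 4

**Proof of Lemma 2.** Let $F_i(x)=\sum_lw_l\sigma(x_i-x_l)$. For $t\in[0,1]$, let $z(t)$ be the zero-sum BT fit, with menu proportional to $w$, of the win rates

$$(1-t)\,\sigma(x_i-x_l)+t\,\sigma(x'_i-x'_l).$$

Up to constants, $z(0)=x$ and $z(1)=x'$. We have $F(z(t))=(1-t)F(x)+tF(x')$. This vector is nonincreasing, so $z(t)$ is nonincreasing too.

Let $\mathcal L$ be the graph Laplacian with symmetric edge weights $w_iw_l\sigma'(z_i-z_l)>0$. It is invertible on zero-sum vectors, so $z(t)$ is smooth by the implicit function theorem. Differentiating gives $\mathcal L\dot z=\rho$, where $\rho_i=w_i(F_i(x')-F_i(x))$. Cancelling the pairs inside $\{1,\dots,j\}$ gives

$$\sum_{i\le j}\rho_i=C_j(x)-C_j(x')\ge0\quad(j<k),\qquad\sum_{i\le k}\rho_i=0.$$

Fix $t$ and consider the Markov kernel $K(i,l)\propto w_l\sigma'(z_i-z_l)$, with $l=i$ allowed. Let $\psi_i$ be the probability of reaching $1$ before $k$ when starting from $i$. Then $\psi_1=1$, $\psi_k=0$, and $(\mathcal L\psi)_i=0$ for $1<i<k$. Hence $\mathcal L\psi=\lambda(e_1-e_k)$ with $\lambda=\psi^\top\mathcal L\psi>0$.

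We claim that $\psi$ is nonincreasing. Since $\sigma'$ is log-concave, for $i<i'$ the ratio $K(i,l)/K(i',l)$ is nonincreasing in $l$. Row $i$ is therefore stochastically smaller than row $i'$, so $K$ maps nonincreasing vectors to nonincreasing vectors. Start from $e_1$, and repeatedly apply $K$ and reset the first and last entries to $1$ and $0$. The iterates lie in $[0,1]^k$, stay nonincreasing, and converge to $\psi$. This proves the claim.

Summation by parts now yields

$$\lambda(\dot z_1-\dot z_k)=\psi^\top\rho=\sum_{j<k}(\psi_j-\psi_{j+1})\sum_{i\le j}\rho_i\ge0.$$

Integrating over $t$ finishes the proof. □

**Proof of Theorem 2.** Normalize $u_m(a)=0$, and label the rivals so that their scores satisfy $u_1\ge\dots\ge u_k$. Put

$$\mu_i=\frac{m(i)}{1-p},\qquad s_j=\sum_{i\le j}\mu_i,\qquad \varepsilon=\frac p{1-p},\qquad D=\max(u_1,0).$$

Flows use the weights $\mu$ unless stated otherwise. Since $p/\pi^{\rm cpl}(a)=\sum_ym(y)e^{u_m(y)/\beta}$,

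$$u_1+\beta\ln m(1)\ \le\ \beta\ln\frac p{\pi^{\rm cpl}(a)}\ \le\ D.\tag{9}$$

*Step 1: cut identities.* Sum (1) over the rivals $i\le j$ with weights $\mu_i/(1-p)$. Internal pairs cancel, leaving

$$C_j(u)=\sum_{i\le j<l}\mu_i\mu_lP(l,i)+\varepsilon\sum_{i\le j}\mu_i\big[P(a,i)-\sigma(-u_i)\big].$$

The equation for $a$ reads $\sum_i\mu_i\sigma(u_i)=\sum_i\mu_iP(i,a)$. So every admissible instance satisfies

$$C_j(u)\ge p\,\big(\alpha-\sigma(-u_j)\big)s_j\ \text{ when }u_j\ge0,\qquad\sum_i\mu_i\sigma(u_i)\le1-\alpha.\tag{10}$$

In particular $u_k<0$.

In a ladder, the Borda scores follow the order of the rungs, and hence so do the fitted scores. There $P(l,i)=0$ for $l>i$, and $\sum_i\mu_i\sigma(u_i)=1-\alpha$. Thus ladders satisfy

$$C_j(u)\le\varepsilon\alpha s_j,\qquad e^{u_k}\ge\sigma(u_k)\ge1-\alpha-s_{k-1}.\tag{11}$$

*Step 2: upper bound in (a).* Let $x_i=\max(u_i,0)$ and $h_j=x_j-x_{j+1}$, so that $D=\sum_{j<k}h_j$. Let $J=\{j:h_j\ge1\}$. For $j\in J$, define

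$$U_j=\sum_{i\le j}\mu_ie^{x_j-x_i},\qquad V_j=\sum_{l>j}\mu_le^{x_l-x_{j+1}},\qquad Q_j=U_j+V_j,\qquad W_j=\sum_{t\in J,\,t\le j}Q_t.$$

For such $j$ we have $u_j>0$, so (10) gives

$$p(\alpha-\tfrac12)s_j\le C_j(u)\le C_j(x)\le U_jV_je^{-h_j}.$$

Since $U_j\le s_j$, we have $U_j/s_j\le Q_j/(s_j+V_j)$. Together with $V_j\le Q_j$, this yields

$$\sqrt{p(\alpha-\tfrac12)}\;e^{h_j/2}\le\frac{Q_j}{\sqrt{s_j+V_j}}.\tag{12}$$

The contribution of a fixed rival to $U_t$ or $V_t$ shrinks by a factor of at least $e$ each time $t$ moves to the next element of $J$ away from that rival. Since $\sum_{d\ge0}e^{-d}<2$, each rival $i\le j$ contributes at most $4\mu_i$ to $W_j$. The rivals $l>j$ together contribute at most $2V_j$. Hence $W_j\le4(s_j+V_j)\le4$.

The right side of (12) is therefore at most

$$\frac{2Q_j}{\sqrt{W_j}}\le4\big(\sqrt{W_j}-\sqrt{W_j-Q_j}\big).$$

These bounds telescope over $J$ to at most $8$. Gaps outside $J$ have $e^{h_j/2}<2$. Pad with zero gaps until there are $n-2$ in all, and apply Jensen's inequality:

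$$D\le2(n-2)\ln\Big(2+\frac8{(n-2)\sqrt{p(\alpha-1/2)}}\Big).$$

For $n\le p^{-1/2}$, the argument of the logarithm is $O(1/(n\sqrt p))$. With (9), this gives the upper bound in (3).

*Step 3: lower bound in (a).* Take a ladder with $k=n-1$ rungs and $\mu_i=(1-\alpha)/(2(n-2))$ for $i<k$. Then $\mu_k=(1+\alpha)/2$. Keeping one term of $C_j(u)$ in (11) gives

$$\tfrac12\mu_j\mu_{j+1}e^{-(u_j-u_{j+1})}\le\varepsilon.$$

So each of the $n-2$ gaps is at least $\ln(1/(n^2p))-O(1)$. Also $u_k\ge\ln((1-\alpha)/2)$ by (11), and $\ln m(1)\ge-\ln n-O(1)$. The left inequality in (9) completes the proof of (3).

*Step 4: upper bound in (b).* For $p<\alpha/3$ and every slate size, we show

$$D\le\pi\sqrt{\frac{(1-\alpha)(1+p)}{3p(\alpha-3p)}}+3\ln\frac1p.\tag{13}$$

Put $T=\ln(1/p)$ and $\kappa=\pi/\sqrt{3p(\alpha-3p)}$. Choose $\delta>0$ with $e^{\kappa\sqrt\delta}(\alpha-3p)\le\alpha-2p$. Splitting a rival into tied copies that share its mass changes no score, so we may assume that all $\mu_i\le\delta$. We may also assume $D>T$.

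Let $u_1,\dots,u_q$ be the scores above $T$; note that $q<k$. By (10), $s_q\le(1-\alpha)/\sigma(T)=(1-\alpha)(1+p)$. Using the weights $(\mu_1,\dots,\mu_q,1-s_q)$, compare

$$x=(u_1,\dots,u_q,T),\qquad x'=\big(-\kappa\sqrt{s_1},\dots,-\kappa\sqrt{s_q},\,-\kappa\sqrt{s_q}-2T\big).$$

The vector $x$ arises from $u$ by raising all lower scores to $T$ and merging them. So for $j\le q$, (10) gives

$$C_j(x)\ge C_j(u)\ge p(\alpha-p)s_j.$$

The last coordinate contributes at most $e^{-2T}s_j=p^2s_j$ to $C_j(x')$. For the other terms, take $r\in[s_{i-1},s_i]$ and $r'\in[s_{l-1},s_l]$. Then $x'_l-x'_i\le\kappa(\sqrt r-\sqrt{r'})+\kappa\sqrt\delta$. Since $\ln\sigma$ is increasing and 1-Lipschitz,

$$C_j(x')\le p^2s_j+e^{\kappa\sqrt\delta}I(s_j),\qquad I(s):=\int_0^s\!\!\int_s^\infty\sigma\big(\kappa(\sqrt r-\sqrt{r'})\big)\,dr'\,dr.$$

Substitute $r=\xi^2$ and $r'=(\xi+y)^2$, and write $t=\sqrt s$:

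$$I(s)=4\int_0^\infty\sigma(-\kappa y)\int_{\max(t-y,0)}^t\xi(\xi+y)\,d\xi\,dy.$$

The inner integral equals $t^2y-y^3/6$ for $y\le t$, and $t^3/3+t^2y/2$ for $y>t$. In both cases it is at most $t^2y$. Using $\int_0^\infty y\,\sigma(-y)\,dy=\pi^2/12$, we obtain

$$I(s)\le\frac{\pi^2s}{3\kappa^2}=p(\alpha-3p)s.$$

Hence $C_j(x')\le p(\alpha-p)s_j\le C_j(x)$ for all $j\le q$. Lemma 2 gives $D-T\le\kappa\sqrt{s_q}+2T$, which proves (13). With (9), this gives the upper bound in (4).

*Step 5: lower bound in (b).* We build a ladder whose weights grow linearly, and compare its fit with equally spaced scores. All estimates below are uniform in the spacing $h\in(0,1]$.

Let $\Sigma=\sum_{d\ge1}d\,\sigma(-dh)$. The quantity $h^2\Sigma$ is the trapezoid sum of $y\sigma(-y)$ on $[0,\infty)$, and this function has an integrable second derivative. Therefore

$$h^2\Sigma=\frac{\pi^2}{12}+O(h^2),\qquad\Sigma=\Theta(h^{-2}).\tag{14}$$

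Since $\sum_{d\ge1}d^3e^{-dh}=O(h^{-4})$, there is an absolute constant $c_1$ with $\sum_{d\ge1}d^3\sigma(-dh)\le c_1\Sigma/h^2$. Set

$$r=\Big\lceil\frac{8+c_1}h\Big\rceil,\qquad\omega=\frac{\varepsilon\alpha}{2\Sigma},\qquad k=\Big\lfloor\sqrt{\frac{2(1-\alpha-\sqrt p)}\omega}\Big\rfloor.$$

Then $\omega=\Theta(ph^2)$ and $k=\Theta(1/(h\sqrt p))$, so $k>r$ for small $p$.

Index the rungs by $r,\dots,k$ from top to bottom, with weights

$$\mu_r=\frac{4r\omega}h,\qquad\mu_i=i\omega\quad(r<i<k),\qquad\mu_k=1-s_{k-1}.$$

Because $r^2\ge8r/h+c_1/h^2$, for $r\le j<k$ we have

$$\frac{2s_j}\omega=j(j+1)+\frac{8r}h-r(r+1)\le j(j+1)-\frac{c_1}{h^2}.\tag{15}$$

In particular $s_{k-1}\le\omega k^2/2\le1-\alpha-\sqrt p$. So $\mu_k\ge\alpha$, and (11) gives $u_k\ge\ln\sqrt p$.

Let $x'_i=-ih$. We claim that for $r\le j<k$,

$$C_j(x')\ge\omega^2\sum_{0\le i\le j<l<\infty}i\,l\,\sigma\big(-(l-i)h\big).\tag{16}$$

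To see this, use $\sigma(-y-y')\le2e^{-y'}\sigma(-y)$ for $y,y'\ge0$, together with $1-e^{-h}\ge h/2$. For each $l>j$, these give

$$\sum_{0\le i\le r}\omega i\,\sigma(-(l-i)h)\le\frac{4r\omega}h\,\sigma(-(l-r)h)=\mu_r\,\sigma(-(l-r)h).$$

For each $i\le j$, they give

$$\sum_{l\ge k}\omega l\,\sigma(-(l-i)h)\le2\omega\Big(\frac{2k}h+\frac4{h^2}\Big)\sigma(-(k-i)h)\le\mu_k\,\sigma(-(k-i)h),$$

since the middle coefficient is $O(\sqrt p)$ while $\mu_k\ge\alpha$. Applying the two bounds in turn proves (16).

Group the terms of (16) by $d=l-i$. Including negative indices $i$ only lowers the sum, and

$$\sum_{i=j-d+1}^j i(i+d)=d\,j(j+1)-\frac{d^3-d}6.$$

By the choice of $c_1$, then (15), then (11),

$$C_j(x')\ge\omega^2\Sigma\Big(j(j+1)-\frac{c_1}{h^2}\Big)\ge2\omega\Sigma s_j=\varepsilon\alpha s_j\ge C_j(u).$$

Lemma 2 now gives $u_r-u_k\ge(k-r)h$. We have $rh=O(1)$, and by (14),

$$kh=\pi\sqrt{\frac{1-\alpha}{3\alpha p}}+O\Big(1+\frac{h^2}{\sqrt p}\Big).$$

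The top rung has mass $\Theta(p)$. So the left inequality in (9), applied to that rung, yields

$$\beta\ln\frac p{\pi^{\rm cpl}(a)}\ge\pi\sqrt{\frac{1-\alpha}{3\alpha p}}-O\Big(\ln\frac1p+\frac{h^2}{\sqrt p}\Big).$$

This slate has $k-r+2\le c_2/(h\sqrt p)$ answers, for a constant $c_2=c_2(\alpha)$. If $n\ge c_2/\sqrt p$, taking $h=\max\{c_2/(n\sqrt p),\,p\}$ gives the lower bound in (4). If $n<c_2/\sqrt p$, the error term in (4) has order $p^{-1/2}$, and the bound follows from $\Gamma_n\ge\Gamma_3\ge0$ (Step 3).

*Step 6: part (c).* Steps 3 and 5 use ladders. For the second claim, take the ladder of Step 5 with $n=\infty$, and let it have $\ell$ rungs. Add $N$ new answers, tied with one another, that every rater ranks above all the old rungs. Keep $a$ first or last as before. Give the new answers total mass $\zeta$, taken proportionally from the old rungs.

Consider the uniform menu as $N\to\infty$. The Borda score of $a$ tends to $\alpha$, and that of each new answer tends to $1/2$. So for large $N$, $v(a)$ exceeds the common score $v_0$ of the new answers. For an old rung $b$, (1) gives $N\sigma(v(b)-v_0)\le\ell+1$, so $v(b)-v_0\to-\infty$. Hence $a$ is the unique Borda winner, and the odds against it under $\pi^{\rm anc}$ are at most $(\zeta+o(1))/p$. Fix $N$ large enough that $\pi^{\rm anc}(a)>1-\eta$ for all small $\zeta$.

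As $\zeta\to0$, the coupled scores of $a$ and the old rungs satisfy the original equations (1) up to $O(\zeta)$. That is, the gradient of the original log-likelihood at these scores tends to zero. This function is strictly concave modulo constants and has a maximizer, so the score differences converge to the original ones. The new answers only enlarge the normalizer of $\pi^{\rm cpl}$. For small $\zeta$, therefore, $\pi^{\rm cpl}(a)$ is at most twice its value in Step 5, and the error term in (4) absorbs this factor. □
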